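\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Reg}{\mathcal{R}}

\begin{document}

\title{Short Proofs of Worst-Case Regret Bounds for Combinatorial Thompson Sampling in Sleeping Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Hu and Pan recently analyzed two Gaussian sampling algorithms for semi-bandits with $N$ base arms, actions of size at most $m$, and adversarial availability. For CTS-G, which perturbs the arms independently, they obtained worst-case regret bounds of $O(m\ln(T)\sqrt{NT})$ and $\Omega(m\sqrt{NT\ln T})$. For CL-SG, which uses one seed for all arms, they obtained $O(\ln(T)\sqrt{mNT})$ and $\Omega(\sqrt{mNT\ln T})$.

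We prove all four bounds with two short arguments, each covering both algorithms. The upper bounds follow from comparing the played action with the unperturbed greedy action, with no ghost sample and no truncation of the noise. The lower bounds follow from comparing two base arms in a product instance, with no concentration inequality. A brief supplement closes the logarithmic gap between the upper and lower bounds for both algorithms.
\end{abstract}

\section{Introduction}

We study \emph{combinatorial Thompson sampling (CTS)} in \emph{sleeping semi-bandits}. In each of $T$ rounds, an adversary offers a family of subsets of $N$ base arms, each of size at most $m$. The agent picks one subset and sees a random reward from each of its members. Its regret is measured against the best subset on offer in each round. Routing is a typical example: the base arms are links, and the subsets on offer are the paths whose links are currently working.

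Huang, Hu and Pan~\cite{hhp} gave worst-case upper and lower bounds for two algorithms in this model, CTS-G and CL-SG. Both algorithms add Gaussian noise to the empirical means and then optimize. Our aim is to prove the two theorems of~\cite{hhp} as directly as possible.

\textbf{Where the existing proofs spend their effort.}
The analysis in~\cite{hhp} uses thirteen lemmas. Most of the work has three sources.
\begin{enumerate}
\item \textbf{Rounds without optimism.} The perturbed optimum is only known to exceed the true optimum with constant probability. To pay for the other rounds, \cite{hhp} follows Russo~\cite{russo} and introduces an independent ghost copy of the noise. Related analyses instead confine the noise to a high-probability region~\cite{al,jls,leeoh}.
\item \textbf{Many simultaneous mistakes.} The lower bounds use top-$m$ instances, where the proof exhibits $\Omega(m)$ misranked arms in the same round. This takes several counting arguments and, for CTS-G, Chernoff bounds.
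\item \textbf{Dependence between seeds.} Independent seeds and a shared seed are given separate lower-bound proofs, for different ranges of $N/m$.
\end{enumerate}

\textbf{Our contributions.}
\begin{itemize}
\item \textbf{One inequality for both upper bounds.} Let $x$ be the vector of empirical means and $\xi$ the noise. If $G$ maximizes the sum of $x$ and $A$ maximizes the sum of $x+\xi$, then
\begin{equation}\label{eq:sandwich}
x(G)+\xi(G)\;\le\; x(A)+\xi(A)\;\le\; x(G)+|\xi(A)|,
\end{equation}
where $v(A):=\sum_{a\in A}v_a$. We take expectations in the left inequality and apply Markov's inequality to the right one. This proves our only lemma.

\item \textbf{One comparison for both lower bounds.} We use an instance that splits into $m$ ordinary bandit problems. In each of them it suffices to compare the optimal arm with its least-played rival. The proof works for every $N\ge 2m$, whereas~\cite{hhp} takes $N\ge400m$ for CTS-G and $N=2m$ for CL-SG.

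\item \textbf{Exact logarithmic factors.} Changing the last step of each argument shows that, for $N\ge 2m$ and large $T$, the worst-case regret has order $m\sqrt{NT\ln T\,\ln(N/m)}$ for CTS-G and $\sqrt{mNT\ln T}$ for CL-SG. The main proofs do not depend on this supplement.
\end{itemize}

\section{The Sleeping Semi-Bandit Problem}

Each base arm $a\in[N]$ has an unknown reward distribution $p_a$ on $[0,1]$ with mean $r_a$. The \emph{super arms} form a family $\Theta\subseteq2^{[N]}$, and $m:=\max_{A\in\Theta}|A|\ge1$. In round $t$, an adversary reveals a nonempty feasible set $\Theta_t\subseteq\Theta$, which may depend on everything that happened in earlier rounds. The agent then plays some $A_t\in\Theta_t$ and observes a reward for every $a\in A_t$. Given all that precedes it, including the choice of $A_t$, the reward of arm $a$ has law $p_a$. Rewards within one round may be dependent.

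Let $A_t^*$ maximize $r(A)$ over $\Theta_t$. The regret is
\[
\Reg(T):=\sum_{t=1}^T\E\big[r(A_t^*)-r(A_t)\big].
\]
Clearly $\Reg(T)\le mT$. We assume $T\ge2$ throughout.

\section{Related Works}

\textbf{Semi-Bandits and Sleeping Semi-Bandits.}
With a fixed feasible set, upper confidence bounds (UCB) give regret $O(\sqrt{mNT\ln T})$, against a minimax lower bound of $\Omega(\sqrt{mNT})$~\cite{kveton}. Gap-dependent bounds for CTS appear in~\cite{wangchen,perrault,zhangcombes}, and sleeping bandits were studied in~\cite{kleinberg}. A seed shared by all arms was used in~\cite{randucb,xiong}, and more recently for combinatorial bandits in~\cite{jin}. The closest work is~\cite{hhp}, to which the algorithms and the four rates in Theorems~\ref{thm:ctsg} and~\ref{thm:clsg} are due. We keep its routine steps, namely the confidence radius, the variance computation, and the summation over rounds. We write these out in full.

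\textbf{Upper Bounds for Randomized Exploration.}
Optimism with constant probability is the basis of~\cite{ag13,al}. Russo~\cite{russo} turns it into a regret bound through an independent copy of the noise. Janz, Litvak and Szepesv\'ari~\cite{jls} and Lee and Oh~\cite{leeoh} give general theorems for linear bandits. The latter proof, which uses Markov's inequality and avoids convex analysis, is the most concise predecessor we know. Both theorems require the sample to be optimistic and to lie in a concentration region at the same time. Kitamura, Liu and Szepesv\'ari~\cite{kls} obtain a UCB-style proof by changing the algorithm.

Our Lemma~\ref{lm:greedy} is a variant of the Markov argument in~\cite{hhp,leeoh}. The difference is that we measure the perturbed optimum from the unperturbed greedy value. The cost of a round is then expressed through the noise on the played action alone, so neither a second sample nor a concentration event for the noise is needed.

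\textbf{Lower Bounds.}
Agrawal and Goyal~\cite{ag17} proved an $\Omega(\sqrt{NT\ln N})$ bound for Gaussian Thompson sampling with $m=1$. Three ideas that we use come from their proof: deterministic rewards, a dichotomy on the number of suboptimal plays, and (in the supplement) the largest seed among many rarely played arms. The first two also appear in~\cite{hhp}. Building a combinatorial instance from $m$ parallel bandit problems is standard in minimax lower bounds~\cite{abl}. We use it in place of the top-$m$ instances of~\cite{hhp}.

\section{Gaussian Randomized Algorithms}

This section states the results and outlines the arguments. Appendix~\ref{app:main} contains the complete proofs of Theorems~\ref{thm:ctsg} and~\ref{thm:clsg}, and Appendix~\ref{app:sharp} contains the supplement.

Let $n_{a,t}$ be the number of plays of arm $a$ before round $t$. Let $\hat r_{a,t}$ be the average reward in those plays, or $0$ if there were none. Define
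\[
s_{a,t}:=\sqrt{\frac{\ln t}{n_{a,t}+1}} .
\]
We drop the index $a$ to denote vectors, so that $s_t(A)=\sum_{a\in A}s_{a,t}$. Both algorithms of~\cite{hhp} are instances of Alg.~\ref{alg}. Each has an exploration rate $\gamma>0$, which is arbitrary but fixed. Constants hidden in asymptotic notation depend only on $\gamma$.

\begin{algorithm}[h]
\caption{Common form of CTS-G and CL-SG, with noise level $\beta$}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,2,\ldots$}
\State Receive $\Theta_t$
\State Draw fresh seeds $(Z_{a,t})_{a\in[N]}$, each with law $\mathcal N(0,1)$
\State Set $\xi_{a,t}=\sqrt\beta\,Z_{a,t}\,s_{a,t}$ and $w_{a,t}=\hat r_{a,t}+\xi_{a,t}$ for all $a$
\State Play $A_t\in\arg\max_{A\in\Theta_t}w_t(A)$, breaking ties by any fixed rule
\State Update the counts and averages of the arms in $A_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Combinatorial Thompson Sampling with Gaussian Priors (CTS-G)}

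CTS-G is Alg.~\ref{alg} with $\beta=\gamma m$ and independent seeds.

\begin{theorem}\label{thm:ctsg}
(1) On every instance, CTS-G satisfies $\Reg(T)=O(m\ln(T)\sqrt{NT})$.
(2) Whenever $N\ge2m$ and $T\ge4N/m$, there is an instance without sleeping arms on which CTS-G satisfies
\[
\Reg(T)\ge\tfrac1{100}\min\big\{mT,\;m\sqrt{\gamma NT\ln T}\big\}.
\]
\end{theorem}

\paragraph{Discussion}
Part (2) is $\Omega(m\sqrt{NT\ln T})$ once $T=\Omega(N\ln T)$, which is the regime considered in~\cite{hhp}. Some such condition is necessary because $\Reg(T)\le mT$. The theorem therefore contains \cite[Theorem~IV.1]{hhp}.\footnote{Part (2) of that theorem is printed with the name CTS-B. Its proof and the surrounding text concern CTS-G.}

\paragraph{Upper bound proof sketch}
Fix the history and $\Theta_t$, and apply \eqref{eq:sandwich} with $x=\hat r_t$. The greedy action $G$ does not depend on the noise, so $\E[\xi_t(G)]=0$. By the left inequality, the empirical value of $A_t$ is on average within $\E|\xi_t(A_t)|$ of that of $G$. With a constant probability $p$, the middle term exceeds the upper confidence bound of $A_t^*$. By the right inequality, that bound is at most $\E|\xi_t(A_t)|/p$ above the empirical value of $G$. Both costs involve only played arms, so they can be summed as in the analysis of UCB.

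\paragraph{Lower bound proof sketch}
Split the arms into $m$ groups, and require the agent to take one arm from each. One arm per group pays $\Delta\asymp\sqrt{\beta N\ln T/(mT)}$, and the others pay $0$. If few mistakes have been made in a group by a late round, then the noise scale of its least-played suboptimal arm $b$ exceeds that of its optimal arm $g$ by more than $\Delta$. The event $Z_{b,t}\ge\max\{1,Z_{g,t}\}$ then forces another mistake.

\subsection{Combinatorial Learning with a Single Gaussian Seed (CL-SG)}

CL-SG is Alg.~\ref{alg} with $\beta=\gamma$ and $Z_{1,t}=\dots=Z_{N,t}$.

\begin{theorem}\label{thm:clsg}
(1) On every instance, CL-SG satisfies $\Reg(T)=O(\ln(T)\sqrt{mNT})$.
(2) Whenever $N\ge2m$ and $T\ge4N/m$, there is an instance without sleeping arms on which CL-SG satisfies
\[
\Reg(T)\ge\tfrac1{100}\min\big\{mT,\;\sqrt{\gamma mNT\ln T}\big\}.
\]
\end{theorem}

\paragraph{Discussion}
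Part (2) is $\Omega(\sqrt{mNT\ln T})$ once $T=\Omega((N/m)\ln T)$, so the theorem contains \cite[Theorem~IV.2]{hhp}.

\paragraph{Upper bound proof sketch}
Inequality \eqref{eq:sandwich} does not involve the joint law of the seeds. For optimism we need only that $\xi_t(A_t^*)$ is a centered Gaussian with standard deviation at least $\sqrt\gamma\,s_t(A_t^*)$. A shared seed achieves this already with $\beta=\gamma$, and the same proof applies.

\paragraph{Lower bound proof sketch}
The event $Z_{b,t}\ge\max\{1,Z_{g,t}\}$ now says that the shared seed is at least $1$. It still has constant probability, and the same proof applies.

\subsection{Exact Logarithmic Factors}

\begin{theorem}\label{thm:sharp}
Let $N\ge2m$ and $T\ge4N/m$. Up to factors depending only on $\gamma$, the supremum of $\Reg(T)$ over instances with these parameters is
\[
\min\big\{mT,\;m\sqrt{NT\ln T\,\ln(N/m)}\big\}\ \text{ for CTS-G},
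\qquad
\min\big\{mT,\;\sqrt{mNT\ln T}\big\}\ \text{ for CL-SG}.
\]
This holds whether or not sleeping arms are allowed.
\end{theorem}

\paragraph{Proof sketch}
In the upper bound, H\"older's inequality replaces the maximum over all seeds. In the lower bound for CTS-G, all rarely played arms of a group challenge the optimal arm, and the largest of their seeds has order $\sqrt{\ln(N/m)}$.

\section{Conclusion}

The worst-case bounds of~\cite{hhp} follow from two comparisons: the played action against the greedy action, and an optimal arm against its least-played rival. Small changes to these arguments give the exact dependence on $m$, $N$ and $T$. We have not optimized the dependence on $\gamma$. As in~\cite{hhp}, the constant in the upper bounds grows exponentially in $1/\gamma$ as $\gamma\to0$.

\appendices

\section{Notations and Facts}

Let $\Phi$ be the standard Gaussian distribution function. Let $\mathcal H_t$ be the $\sigma$-algebra generated by rounds $1,\dots,t-1$ together with $\Theta_t$. It determines $\hat r_t$, $s_t$ and $A_t^*$, and the seeds of round $t$ are independent of it. As usual, the successive rewards observed from arm $a$ are regarded as an initial segment of an i.i.d.\ sequence with law $p_a$ \cite[Sec.~4.6]{ls}. We use two textbook facts \cite[Ch.~2]{blm}.

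\begin{fact}[Hoeffding's inequality]\label{f:hoeffding}
The average of $n$ i.i.d.\ variables in $[0,1]$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$.
\end{fact}

\begin{fact}\label{f:max}
If $Z_1,\dots,Z_M$ are standard Gaussian variables, then $\E\max_i|Z_i|\le\sqrt{2\ln(2M)}$.
\end{fact}

\section{Proofs for Theorems~\ref{thm:ctsg} and~\ref{thm:clsg}}\label{app:main}

\subsection{Proof of Lemma~\ref{lm:greedy}}

\begin{lemma}\label{lm:greedy}
Fix $x\in\mathbb R^N$, $u\in\mathbb R$ and a nonempty family of subsets of $[N]$. Let $\xi$ be an integrable random vector with mean zero, and let $A$ maximize $x(A)+\xi(A)$ over the family. If $\Pr\big(x(A)+\xi(A)\ge u\big)\ge p>0$, then
\[
u-\E[x(A)]\le\Big(1+\frac1p\Big)\E|\xi(A)|.
\]
\end{lemma}

\begin{proof}
Fix a maximizer $G$ of $x(\cdot)$ over the family. The optimality of $A$ and of $G$ gives
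\[
x(G)+\xi(G)\le x(A)+\xi(A)\le x(G)+|\xi(A)|.
\]
Taking expectations in the left inequality yields $x(G)-\E[x(A)]\le\E|\xi(A)|$. By the right inequality, $|\xi(A)|\ge u-x(G)$ with probability at least $p$, so $u-x(G)\le\E|\xi(A)|/p$. Add the two bounds.
\end{proof}

\subsection{Proof of the Upper Bounds}

\begin{proof}
\textbf{Step 1: Estimation errors.}
Let $B_t$ be the number of arms with $|\hat r_{a,t}-r_a|>2s_{a,t}$. No error exceeds $1$, so
\begin{equation}\label{eq:conf}
|\hat r_t(A)-r(A)|\le2s_t(A)+B_t\qquad\text{for every }A\subseteq[N].
\end{equation}
For $t\ge2$, unplayed arms do not count toward $B_t$, since $2\sqrt{\ln2}>1$. Fact~\ref{f:hoeffding} and a union bound over the value $n$ of $n_{a,t}$ give
\[
\E[B_t]\le N\sum_{n=1}^{t-1}2t^{-8n/(n+1)}\le2Nt^{-3}.
\]
Together with $B_1\le N$, this gives $\sum_t\E[B_t]\le\frac32N$.

\textbf{Step 2: One round.}
Condition on $\mathcal H_t$, and set $u:=\hat r_t(A_t^*)+2s_t(A_t^*)$. By \eqref{eq:conf},
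\[
r(A_t^*)-r(A_t)\le u-\hat r_t(A_t)+2s_t(A_t)+2B_t .
\]
The variable $\xi_t(A_t^*)$ is a centered Gaussian. Its variance is $\gamma\,s_t(A_t^*)^2$ for CL-SG. For CTS-G it is $\gamma m\sum_{a\in A_t^*}s_{a,t}^2$, which is at least as large by Cauchy--Schwarz. Hence $\xi_t(A_t^*)\ge2s_t(A_t^*)$ with probability at least $p:=\Phi(-2/\sqrt\gamma)$. (If $s_t(A_t^*)=0$, this holds surely.) On that event $w_t(A_t)\ge w_t(A_t^*)\ge u$, so Lemma~\ref{lm:greedy} gives
\[
\E[u-\hat r_t(A_t)\mid\mathcal H_t]\le(1+1/p)\,\E\big[|\xi_t(A_t)|\;\big|\;\mathcal H_t\big].
\]
Write $C:=1+1/p$. Taking expectations and summing over $t$, we obtain
\begin{equation}\label{eq:master}
\Reg(T)\le\E\bigg[\sum_{t=1}^T\sum_{a\in A_t}\big(2+C\sqrt\beta\,|Z_{a,t}|\big)s_{a,t}\bigg]+3N .
\end{equation}

\textbf{Step 3: Summation.}
At the $j$th play of arm $a$ we have $n_{a,t}+1=j$, and there are at most $mT$ plays in all. On every sample path, Cauchy--Schwarz therefore gives
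\[
\sum_{t=1}^Ts_t(A_t)\le\sqrt{\ln T}\sum_{a}\sum_{j=1}^{n_{a,T+1}}\frac1{\sqrt j}
\le2\sqrt{\ln T}\sum_a\sqrt{n_{a,T+1}}\le2\sqrt{mNT\ln T}.
\]
In \eqref{eq:master}, bound each $|Z_{a,t}|$ by the largest absolute value among the $M$ seeds drawn. By Fact~\ref{f:max},
\begin{equation}\label{eq:explicit}
\Reg(T)\le\Big(4+2C\sqrt{2\beta\ln(2M)}\Big)\sqrt{mNT\ln T}+3N .
\end{equation}
For CTS-G, $\beta=\gamma m$ and $M=NT$. If $N\le T$, then \eqref{eq:explicit} is $O(m\ln(T)\sqrt{NT})$. Otherwise $\Reg(T)\le mT\le m\sqrt{NT}$.

For CL-SG, $\beta=\gamma$ and $M=T$. If $N\le mT$, then \eqref{eq:explicit} is $O(\ln(T)\sqrt{mNT})$. Otherwise $\Reg(T)\le mT\le\sqrt{mNT}$.
\end{proof}

\subsection{Proof of the Lower Bounds}\label{app:lower}

\begin{proof}
Let $k:=\lfloor N/m\rfloor\ge2$, so that $T\ge4k$. Partition $[N]$ into $m$ groups of at least $k$ arms each. In every round, the feasible sets are those containing exactly one arm from each group. One arm in each group always pays
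\[
\Delta:=\min\Big\{1,\;\tfrac12\sqrt{\beta k\ln(T)/T}\Big\},
\]
and all other arms always pay $0$. The algorithm plays an arm of largest $w_{a,t}$ in each group.

Fix a group, and let $g$ be its paying arm. Call a round a \emph{mistake} if $g$ is not played. Let $K_t$ count the mistakes before round $t$, and put $K:=K_{T+1}$. We show that $\E[K]\ge T/32$.

Condition on $\mathcal H_t$, where $T/2<t\le T$, and suppose that $K_t\le T/16$. Let $b$ be a least-played arm of the group other than $g$. Then $n_{b,t}\le K_t/(k-1)\le T/(8k)$, and so
\[
n_{b,t}+1\le\max\{1,2n_{b,t}\}\le\frac T{4k},
\qquad
n_{g,t}+1=t-K_t\ge\frac{7T}{16}.
\]
Since $k\ge2$ and $\ln t\ge\frac12\ln T$,
\[
\sqrt\beta\,(s_{b,t}-s_{g,t})\ge\Big(2\sqrt k-\frac4{\sqrt7}\Big)\sqrt{\frac{\beta\ln t}{T}}\ge0.9\sqrt{\frac{\beta k\ln T}{2T}}>\Delta .
\]
We also have $\hat r_{b,t}=0$ and $\hat r_{g,t}\le\Delta$. On the event $Z_{b,t}\ge\max\{1,Z_{g,t}\}$ it follows that
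\[
w_{b,t}-w_{g,t}\ge Z_{b,t}\sqrt\beta\,(s_{b,t}-s_{g,t})-\Delta>0,
\]
so round $t$ is a mistake. This event has probability $\Phi(-1)$ for a shared seed, and at least $\Phi(-1)\Phi(1)$ for independent seeds. Both numbers exceed $1/8$.

There are at least $T/2$ rounds with $T/2<t\le T$, and $K_t\le K$ in each of them. Hence
\[
\E[K]\ge\frac T{16}\Pr\Big(K\le\frac T{16}\Big).
\]
Markov's inequality gives $\E[K]\ge\frac T{16}\Pr(K>\frac T{16})$. Adding the two bounds yields $\E[K]\ge T/32$.

Each mistake in each of the $m$ groups costs $\Delta$. Using $k\ge N/(2m)$, we conclude that
\[
\Reg(T)\ge\frac{m\Delta T}{32}\ge\frac1{100}\min\big\{mT,\;\sqrt{\beta mNT\ln T}\big\}.
\]
Take $\beta=\gamma m$ for CTS-G and $\beta=\gamma$ for CL-SG.
\end{proof}

This completes the proofs of Theorems~\ref{thm:ctsg} and~\ref{thm:clsg}.

\section{Proofs for Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsection{Proof of the Upper Bounds}

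\begin{proof}
Let $\rho:=N/m$ for CTS-G and $\rho:=1$ for CL-SG. Put $q:=4+2\lceil\ln\rho\rceil$ and $\theta:=\frac{q}{2(q-1)}\le\frac23$. The $q$th moment of a standard Gaussian is $(q-1)!!\le q^{q/2}$. For CTS-G we extend the inner sum below to all $N$ arms, and for CL-SG it consists of at most $m$ equal terms. In both cases
\[
\E\sum_{t=1}^T\sum_{a\in A_t}|Z_{a,t}|^q\le\rho\,mT\,q^{q/2}.
\]
Counting plays as in Step 3 and using the concavity of $n\mapsto n^{1-\theta}$,
\[
\sum_{t=1}^T\sum_{a\in A_t}(n_{a,t}+1)^{-\theta}\le\sum_a\frac{n_{a,T+1}^{1-\theta}}{1-\theta}\le3mT\Big(\frac N{mT}\Big)^{\theta}.
\]
H\"older's inequality with exponents $q$ and $2\theta=q/(q-1)$ now gives
\[
\E\sum_{t=1}^T\sum_{a\in A_t}\frac{|Z_{a,t}|}{\sqrt{n_{a,t}+1}}\le3\rho^{1/q}\sqrt{q\,mNT}\le5\sqrt{q\,mNT}.
\]
Substituting this into \eqref{eq:master}, we get $\Reg(T)\le(4+5C\sqrt{\beta q})\sqrt{mNT\ln T}+3N$. Here $N\le\sqrt{mNT}$, while $q=O(\ln(N/m))$ for CTS-G and $q=4$ for CL-SG. Together with $\Reg(T)\le mT$, this proves both upper bounds.
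\end{proof}

\subsection{Proof of the Lower Bounds}

\begin{proof}
Theorem~\ref{thm:clsg}(2) covers CL-SG, and Theorem~\ref{thm:ctsg}(2) covers CTS-G when $k=\lfloor N/m\rfloor\le3$. So consider CTS-G with $k\ge4$, and define $z$ by $\Phi(-z)=1/k$. Since $z>0$, and $z\sim\sqrt{2\ln k}$ as $k\to\infty$, we have $z=\Omega(\sqrt{\ln(N/m)})$. Use the instance of Appendix~\ref{app:lower} with
\[
\Delta:=\min\Big\{1,\;z\sqrt{\beta k\ln(T)/(6T)}\Big\}.
\]
Fix a group with paying arm $g$, and condition on $\mathcal H_t$, where $T/2<t\le T$. Fewer than $k/2$ arms of the group have been played $2T/k$ times or more. Hence at least $k/2-1\ge k/4$ of its arms $b\ne g$ satisfy $n_{b,t}+1\le3T/k$. For each of them, $Z_{b,t}>z$ implies $w_{b,t}>\Delta$. On the other hand, $Z_{g,t}\le0$ implies $w_{g,t}\le\Delta$. By independence of the seeds, round $t$ is a mistake with probability at least
\[
\tfrac12\big(1-(1-1/k)^{k/4}\big)\ge\tfrac12\big(1-e^{-1/4}\big)>\tfrac1{10}.
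\]
Summing over these rounds and over the groups gives $\Reg(T)\ge m\Delta T/20$. With $\beta=\gamma m$ and $k\ge N/(2m)$, this has the claimed order.
\end{proof}

\end{document}
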